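# A short proof of Gollan's estimates for the optimal value function, in corrected form

Claude

*Autonomous unpublished manuscript*

Gollans Abschätzungen der Optimalwertfunktion von Steuerungsproblemen mit Zustands- und gemischten Beschränkungen werden in berichtigter Form elementar bewiesen. Unter seiner Rangbedingung gelten sie, wenn kein nichttrivialer abnormaler Multiplikator den Sensitivitätsvektor Null hat, und sonst nach Verschiebung der Zustands-, End- und isoperimetrischen Bedingungen um $o(\varepsilon)$. Beispiele zeigen, dass eine Berichtigung nötig ist.

Даётся элементарное доказательство исправленного варианта оценок Голлана для функции оптимального значения в задачах управления с фазовыми и смешанными ограничениями. При его ранговом условии оценки верны, если у каждого ненулевого анормального множителя вектор чувствительности отличен от нуля, а в общем случае они верны после сдвига фазовых, терминальных и изопериметрических ограничений на $o(\varepsilon)$. Примеры показывают, что исправление необходимо.

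We give an elementary, self-contained proof of a corrected form of Gollan's estimates for the optimal value of control problems with state and mixed constraints. Under his rank condition, the estimates hold as stated if no nonzero abnormal multiplier has sensitivity vector zero. Without this proviso they hold after the state, terminal and isoperimetric constraints are shifted by $o(\varepsilon)$. Examples show that the uncorrected theorem is false.

## 1. Introduction

Let $V(p)$ be the optimal value of a control problem depending on a parameter $p\in\mathbf R^S$. We ask how the multipliers of one optimal arc for $p=0$ bound the growth of $V$ in a given direction. MAURER [9] obtained such bounds under regularity assumptions which exclude abnormal multipliers; for recent finite-dimensional results see [1]. The main theorem of GOLLAN [6, Theorem 3.1] admits abnormal multipliers, mixed constraints and free end times. Its proof makes two successive reductions of the problem. It then relies on the derived cones of RUSSAK [10, 11], the multiplier rule of HESTENES [8] and the abstract perturbation theory of [5, 7].

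That theorem cannot be proved as printed, because it is false (Chapter 4). In Chapter 2 we prove all its assertions under an additional nondegeneracy condition, which still allows abnormal multipliers. In Chapter 3 we drop this condition and prove the estimates with some constraints shifted by $o(\varepsilon)$. Both results cover the whole class of problems of [6].

The proof uses the implicit function theorem, differentiable dependence for ordinary differential equations, and separation in finite dimensions. No maximum principle or perturbation theorem is assumed, and no measures occur. The simplification comes from one substitution: *each path constraint is written as a positive multiple of its reference value plus a remainder*. The rank condition lets us prescribe the remainders, and their signs decide admissibility. Active and inactive constraints, equalities and inequalities are thus treated together, and the multipliers come from one linear differential equation.

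The ingredients have a history. Cones of variations are used as in [5, 6, 8]. Slack variables and the elimination of constraints by the implicit function theorem are classical [8, 12], and we claim no priority for the multiplicative form. Differentiating the state constraint is Gamkrelidze's idea. For a single boundary interval, DMITRUK and SAMYLOVSKIY [4] find the sign of its multiplier by prescribing the variation of the constraint. Changing time and inserting needles is due to Dubovitskii and Milyutin; see [3, Remark 4], and [2] for state and mixed constraints.

Problem $(P)_p$ is to minimize $I^0(a,p)$ over the arcs $a=(x(\cdot),u(\cdot),b)$ on $[T^0(b,p),T^1(b,p)]$ subject to

$$
\begin{gathered}
\dot x=f(t,x,u,p),\qquad x(T^j)=X_j(b,p),\quad j=0,1,\\
\psi(t,x,p)\preceq0,\qquad \theta(t,x,u,p)\preceq0,\qquad I(a,p)\preceq0,
\end{gathered}\tag{1.1}
$$

where $I=(I^1,\dots,I^G)$ and

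$$I^\gamma(a,p)=g^\gamma(b,p)+\int_{T^0}^{T^1}L^\gamma(t,x,u,p)\,dt,\qquad 0\le\gamma\le G.$$

The vectors $\psi,\theta,I$ have $A,B,G$ components. The sign $\preceq$ means $\le$ in the first $A',B',G'$ components respectively, and $=$ in the others. The state lies in $\mathbf R^n$, the control is piecewise continuous with values in an open set $U\subseteq\mathbf R^m$, and $b$ varies in an open subset of $\mathbf R^k$. The data are $C^1$, and $\psi$ is $C^2$, in all arguments including $p$. We put $\varphi=\psi_t+\psi_xf$.

Throughout, $\bar a=(\bar x,\bar u,\bar b)$ is an optimal arc of $(P)_0$ on $[t_0,t_1]$, and a bar means evaluation along it. Conditions on piecewise continuous functions apply to both one-sided limits. Multipliers are row vectors, and $\circ$ is the componentwise product. We assume the rank condition

$$
N(t)=\begin{pmatrix}\bar\theta_u&\operatorname{diag}\bar\theta&0\\ \bar\varphi_u&0&\operatorname{diag}\bar\psi\end{pmatrix}\quad\text{has rank }A+B\text{ on }[t_0,t_1].\tag{1.2}
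$$

Call $u\in U$ *regular at* $t$ if the following holds at $(t,\bar x(t),u,0)$: we have $\theta\preceq0$ and $\varphi^\alpha=0$ for $\alpha>A'$, and the $u$-gradients of these $\varphi^\alpha$ and of the vanishing $\theta^\beta$ are linearly independent. By (1.2), the values $\bar u(t\pm)$ are regular. By the implicit function theorem, a regular value extends to a local $C^1$ function $\hat u(t,x,p)$ which keeps these $\varphi^\alpha,\theta^\beta$ zero and the other $\theta^\beta$ negative. Along $\bar x$ its values are regular at nearby times.

For $\omega=(y^0,\kappa,\lambda,\mu(\cdot),\nu(\cdot),y(\cdot))$, with $L=(L^1,\dots,L^G)$ and $g=(g^1,\dots,g^G)$, set

$$
\begin{aligned}
H&=y^0L^0+yf-\lambda L-\mu\varphi-\nu\theta,\\
\Gamma(b,p)&=-y^0g^0+\lambda g+\kappa\,\psi(T^0,X_0,p)+\big[y(t_j)X_j-\bar H(t_j)T^j\big]_{j=0}^{j=1}.
\end{aligned}
$$

**Definition 1.1:** The set $\Omega$ of *multipliers* consists of all $\omega$, zero included, such that:

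(i) $y^0\le0$, $\lambda^\gamma\ge0$ for $\gamma\le G'$, $\nu^\beta\ge0$ for $\beta\le B'$, $\lambda\circ\bar I=0$ and $\nu\circ\bar\theta=0$.

(ii) $\mu,\nu$ are piecewise continuous, and continuous wherever $\bar u$ is. The functions $y,\bar H$ are continuous. Between the jumps of $\bar u$ we have $\dot y=-\bar H_x$, $d\bar H/dt=\bar H_t$ and $\bar H_u=0$.

(iii) $\Gamma_b(\bar b,0)=0$.

(iv) For $\alpha\le A'$, $\mu^\alpha$ is nonincreasing, is constant on intervals where $\bar\psi^\alpha<0$, and satisfies $0\le\mu^\alpha\le\kappa^\alpha$. Moreover $(\kappa-\mu(t_0))\circ\bar\psi(t_0)=0$ and $\mu(t_1)\circ\bar\psi(t_1)=0$.

(v) $(y^0L^0+yf-\lambda L-\mu\varphi)(t,\bar x(t),u,0)\le\bar H(t)$ whenever $u$ is regular at $t$.

**Lemma 1.2:** *Assume (1.2).*

a) *Let $\omega$ lie in the linear span of $\Omega$. If $y^0$, $\lambda$, $y(t^*)$ and $\mu(t^*)\circ\bar\psi(t^*)$ vanish for some $t^*$, then $y,\mu,\nu$ vanish identically.*

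b) *$\Omega$ is a closed convex cone in a finite-dimensional space. Its nonzero elements satisfy $(y^0,y(t),\lambda,\kappa)\ne0$ for every $t$.*

c) *For $\omega\in\Omega$, the function $\mu^\alpha$ is continuous wherever $\bar\varphi^\alpha$ jumps.*

Proof: a) Since $\mu^\alpha$ is locally constant where $\bar\psi^\alpha\neq0$, the function $\chi=\mu\circ\bar\psi$ is continuous, and $\dot\chi=\mu\circ\bar\varphi$ between the jumps of $\bar u$. Also $(\nu,\mu)N=(y\bar f_u,0,\chi)$. By (1.2), $\mu,\nu$, and hence $\dot y,\dot\chi$, are bounded by a constant times $|y|+|\chi|$. Now apply Gronwall's inequality.

b) By a) with $t^*=t_1$, the vector $(y^0,y(t_1),\lambda,\kappa)$ determines an element of the span. In this space $\Omega$ is given by linear equations and weak linear inequalities. If $\omega\in\Omega$ has $\kappa=0$, then $\mu\circ\bar\psi\equiv0$ by (iv), so a) gives the last assertion.

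c) At a jump $t$ of $\bar u$ put $d=\mu(t-)-\mu(t+)$. Condition (v), with $\mu(t\mp)$ and $u=\bar u(t\pm)$, gives $\pm d\,\bar\varphi(t\pm)\ge0$. But each summand $\pm d^\alpha\bar\varphi^\alpha(t\pm)$ is nonpositive. Indeed, $\bar\varphi^\alpha=0$ for $\alpha>A'$. For $\alpha\le A'$ we have $d^\alpha\ge0$, with $d^\alpha>0$ only if $\bar\psi^\alpha$ has a maximum at $t$. So all summands vanish. ∎

**Remark 1.3:** Every nonzero multiplier therefore satisfies all the conditions of [6, Theorem 1.1]. There the bounds $0\le\mu^\alpha\le\kappa^\alpha$ are weakened to $\kappa^\alpha\ge0$, and (v) is required only for certain regular values near $\bar u(t)$. We read the rank and complementarity conditions of [6] with $\psi$, as in (1.2) and (iv). We also understand the comparison values there to satisfy $\varphi^\alpha=0$ for $\alpha>A'$. Otherwise the maximum condition already fails for $\dot x=u$, the constraint $x=0$, free endpoints and cost $-\int u^2dt$.

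## 2. Nondegenerate perturbations

Let $V(p)$ be the infimum in $(P)_p$, with $V(p)=+\infty$ if no arc is admissible. Let $\Omega_0$ and $\Omega_1$ be the sets of multipliers with $y^0=0$ and $y^0=-1$. Define the *sensitivity vector* $\pi$ and the functions $s_0,s_1$ by

$$
\pi(\omega)=\Gamma_p(\bar b,0)-\int_{t_0}^{t_1}\bar H_p\,dt,\qquad s_j(p)=\sup_{\omega\in\Omega_j}\pi(\omega)p.\tag{2.1}
$$

These are the quantities (3.1)–(3.3) of [6], with the term $-y^0L^0_p$ included in the integrand. Since $\Omega_0$ is a cone, $s_0(p)$ is $0$ or $+\infty$. We call the perturbation *nondegenerate* if

$$
\omega\in\Omega_0,\quad\pi(\omega)=0\quad\Longrightarrow\quad\omega=0.\tag{2.2}
$$

**Theorem 2.1:** *Let $\bar a$ be an optimal arc of $(P)_0$ satisfying (1.2) and (2.2).*

A) *Let $\Omega_1\ne\emptyset$. For each $s>s_1(p)$ there is a function $r(\varepsilon)=o(\varepsilon)$ such that, for every sufficiently small $\varepsilon>0$, problem $(P)_{\varepsilon p+r(\varepsilon)}$ has an admissible arc and*

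$$V(\varepsilon p+r(\varepsilon))\le V(0)+\varepsilon s.\tag{2.3}$$

*Moreover, $s_1$ is finite on the interior of $\{s_0=0\}$.*

B) *If $\Omega_1=\emptyset$ and $s_0(p)=0$, such a function exists for every $s\in\mathbf R$.*

*In particular, $V_+(0;p)=\liminf_{\varepsilon\downarrow0,\,p'\to p}(V(\varepsilon p')-V(0))/\varepsilon$ is at most $s_1(p)$ in case A) and equals $-\infty$ in case B).*

Proof of Theorem 2.1:

**Step 1: Prescribing the constraints.** Put $\xi=(t,x,p,J)$ with $J=(J^0,\dots,J^G)$, and $\hat f=(1,f,0,L^0,\dots,L^G)$. Then $\varphi=\psi_\xi\hat f$. We use a new independent variable $\tau\in[t_0,t_1]$, the state $Z=(\xi,z)$ and the control $W=(u,v,w,\sigma)$, where $z,\sigma\in\mathbf R^A$, $v\in\mathbf R$ and $w\in\mathbf R^B$. Consider

$$
\begin{aligned}
Z'&=F(Z,W):=(v\hat f(\xi,u),\ \sigma),\\
C(\tau,Z,W)&:=\big(\theta-w\circ\bar\theta(\tau),\ \ v\varphi-z\circ\bar\varphi(\tau)-\sigma\circ\bar\psi(\tau)\big).
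\end{aligned}\tag{2.4}
$$

Along solutions, the second block of $C$ is the derivative of

$$D:=\psi(\xi)-z\circ\bar\psi(\tau).$$

The arc $\bar a$ gives a solution $(\bar Z,\bar W)$ with $C=0$. For it $t=\tau$, $J^\gamma(t_0)=g^\gamma(\bar b,0)$, $\sigma=0$, and all components of $v,w,z$ equal 1.

The matrix $M=\bar C_W$ contains the columns of $N$ up to sign. So it has the piecewise continuous right inverse $R=M^T(MM^T)^{-1}$. For $Z$ near $\bar Z(\tau)$ and small $h$, solve

$$C(\tau,Z,W)=M(\tau)h,\qquad W=\bar W(\tau)+h+R(\tau)k\tag{2.5}$$

for $k$. The derivative in $k$ at the reference point is the identity. The implicit function theorem therefore applies, with $\tau$ as a parameter in each of the finitely many compact intervals between jumps of $\bar u$. It gives a feedback $W(\tau,Z,h)$ which is continuous there together with its derivatives in $(Z,h)$. Differentiating (2.5) at $(\bar Z,0)$ yields $W_Z=-R\bar C_Z$ and $W_h=\mathrm{id}$.

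**Step 2: Variations.** A *needle* $e$ consists of a continuity point $\tau_e\in(t_0,t_1)$ of $\bar u$ and a value $u_e$ regular at $\tau_e$. Let $\hat u_e$ be the extension of $u_e$, and let $\hat f_e,\varphi_e$ be the values of $\hat f,\varphi$ at $(\bar\xi(\tau_e),u_e)$. A *variation* $\mathfrak v$ consists of the following data:

1. Vectors $\delta b,\delta p,\delta z$ and $\iota=(\iota^0,\dots,\iota^G)$. We require $\iota^0\ge0$, $\iota^\gamma\ge0$ if $1\le\gamma\le G'$ and $\bar I^\gamma=0$, and $\iota^\gamma=0$ if $\gamma>G'$.
2. Lengths $l_e\ge0$, only finitely many of them nonzero.
3. Piecewise continuous $h,\zeta$ and a continuous, piecewise $C^1$ function $\eta$, such that $Mh=(\zeta,\eta')$, $\zeta\preceq0$, and

$$\eta(\tau)+\sum_{\tau_e<\tau}l_e\varphi_e+\sum_{\tau_e=\tau}l_e|\varphi_e|\preceq0\quad\text{for all }\tau.\tag{2.6}$$

Absolute values in (2.6) are componentwise. The variations form a convex cone. When we specify only some of the data, we take $h=R(\zeta,\eta')$ and let the rest be zero. Let $\mathfrak v_0$ be the variation with $\eta^\alpha=t_0-\tau$ for $\alpha\le A'$.

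Fix further variations $\mathfrak v_1,\dots,\mathfrak v_Q$. For small $c\in\mathbf R^{1+Q}$ take the data of $\sum c_i\mathfrak v_i$, and evaluate $T^j,X_j,g^\gamma$ at $(\bar b+\delta b,\delta p)$. Solve $Z'=F(Z,W(\tau,Z,h(\tau)))$, starting from

$$t=T^0,\quad x=X_0,\quad p=\delta p,\quad J^\gamma=g^\gamma+\iota^\gamma,\quad z^\alpha=1+\delta z^\alpha.$$

At each $\tau_e$, hold $\tau$ and $z$ fixed and let $\xi$ follow the flow of $\hat f(\xi,\hat u_e(\xi))$ for the time $l_e$. Needles with the same $\tau_e$ are run in a fixed order. With $t,x,J$ now denoting final values, put

$$
\begin{aligned}
E(c)&=(J^0-\bar I^0,\ \delta p,\ \rho(c)),\\
\rho(c)&=\big((\bar I^\gamma-J^\gamma)_{\gamma\ge1},\ \ x-X_1,\ \ T^1-t,\ \ \eta(t_0)-D(t_0)\big).
\end{aligned}\tag{2.7}
$$

Flows exist for negative times too, so $E$ is $C^1$ on a full neighbourhood of $0$. We have $E(0)=0$ and $E'(0)c=\sum c_i\Lambda\mathfrak v_i$. Here the linear map $\Lambda$ is obtained by differentiating the initial values and (2.7), and solving

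$$\delta Z'=(\bar F_Z-\bar F_WR\bar C_Z)\,\delta Z+\bar F_Wh,\quad\text{with jumps }l_e(\hat f_e,0)\text{ at }\tau_e.\tag{2.8}$$

*Claim: Let $c=\varepsilon c^*+o(\varepsilon)$ with all $c_i^*>0$, and let $\rho(c)=0$. For small $\varepsilon>0$ the construction gives an admissible arc of $(P)_{\delta p}$ with cost at most $J^0$.*

Proof: For small $\varepsilon$, the sum $\sum c_i\mathfrak v_i$ is a variation, $u\in U$, and $v,w,z$ are positive. Thus $t$ increases strictly, and taking it as independent variable gives an arc with piecewise continuous control. It has $I^\gamma=J^\gamma-\iota^\gamma$. This and $\rho=0$ give the cost bound and the end and isoperimetric conditions.

The mixed constraints hold on the needles by the choice of $\hat u_e$. Elsewhere they hold because $\theta=w\circ\bar\theta+\zeta$.

Since $\psi=z\circ\bar\psi+D$, it remains to show $D\preceq0$. We have $D(t_0)=\eta(t_0)$, and $D'=\eta'$ between needles. So $D=\eta\preceq0$ up to the first needle time $\tau^*>t_0$, or throughout if there is none. Running needle $e$ for a time $l\le l_e$ changes $D$ by $l\varphi_e+O(\varepsilon^2)$, and leaves $D^\alpha=0$ for $\alpha>A'$. Apply (2.6) to $\sum_{i\ge1}c_i\mathfrak v_i$. From $\tau^*$ on, needles included, it gives

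$$D^\alpha\le c_0(t_0-\tau^*)+O(\varepsilon^2)<0,\qquad\alpha\le A'.$$

This proves the claim.

**Step 3: Polar vectors are multipliers.** Let $K$ be the finite-dimensional convex cone of all $\Lambda\mathfrak v$. Let $\ell=(y^0,\pi^*,\lambda,y_1,H_1,\kappa)$, split as in (2.7), be nonpositive on $K$. We complete $y^0,\kappa,\lambda$ to a multiplier $\omega$ with

$$\pi(\omega)=\pi^*,\qquad y(t_1)=y_1,\qquad\bar H(t_1)=H_1.\tag{2.9}$$

Define $Y=(Y^t,y,Y^p,Y^J,Y^z)$ and $\nu,\mu$ by

$$
\begin{gathered}
Y'=-Y(\bar F_Z-\bar F_WR\bar C_Z),\qquad Y(t_1)=(-H_1,\ y_1,\ 0,\ (y^0,-\lambda),\ 0),\\
(\nu,\mu)=Y\bar F_WR.
\end{gathered}
$$

As $F$ and $C$ do not involve $J$, the component $Y^J$ is constant. By (2.8), $(Y\delta Z)'=Y\bar F_Wh$. For variations with $\delta b,\delta p,\delta z,\iota$ zero we therefore get

$$\ell\Lambda\mathfrak v=\kappa\eta(t_0)+\int_{t_0}^{t_1}Y\bar F_Wh\,d\tau+\sum_el_eY(\tau_e)(\hat f_e,0)\le0.\tag{2.10}$$

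First take $h=\pm(\mathrm{id}-RM)h_1$, with $h_1$ any piecewise continuous function and all other data zero. This gives $Y\bar F_W=(\nu,\mu)M$. Hence $\mathcal H=YF-(\nu,\mu)C$ satisfies $\bar{\mathcal H}_W=0$ and $Y'=-\bar{\mathcal H}_Z$. Written out, these equations are

$$
\begin{aligned}
&\bar H_u=0,&&\nu\circ\bar\theta=0,&&Y^t=-\bar H,&&Y^z=-\mu\circ\bar\psi,\\
&y'=-\bar H_x,&&(Y^p)'=-\bar H_p,&&(Y^t)'=-\bar H_t,&&(Y^z)'=-\mu\circ\bar\varphi.
\end{aligned}
$$

They give (ii), $\bar H(t_1)=H_1$ and $\mu(t_1)\circ\bar\psi(t_1)=0$. Where $\bar\psi^\alpha<0$, the quotient $\mu^\alpha=-(Y^z)^\alpha/\bar\psi^\alpha$ is continuous and has derivative zero, so it is locally constant.

Next take variations consisting only of $\delta b,\delta p,\delta z,\iota$. Then $Y\delta Z$ is constant. Since $Y^p(t_0)=\int\bar H_p\,d\tau$, the inequality $\ell\Lambda\mathfrak v\le0$ reads

$$-\Gamma_b\,\delta b+(\pi^*-\pi(\omega))\,\delta p+\big((\kappa-\mu(t_0))\circ\bar\psi(t_0)\big)\delta z+y^0\iota^0-\sum_{\gamma\ge1}\lambda^\gamma\iota^\gamma\le0.$$

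This gives (iii), (2.9), the condition at $t_0$ in (iv), and the conditions on $y^0,\lambda$ in (i).

Finally, the integrand in (2.10) equals $\nu\zeta+\mu\eta'$. Three choices finish the verification.

1. Varying $\zeta\preceq0$ alone gives $\nu^\beta\ge0$ for $\beta\le B'$.
2. Let $\alpha\le A'$, and let $\tau_1<\tau_2$ be interior continuity points of $\bar u$. Take for $-\eta^\alpha$ the indicator function of $[t_0,\tau_1]$, $[\tau_1,\tau_2]$ or $[\tau_2,t_1]$, with its jumps replaced by short linear ramps. In the limit, $\kappa^\alpha\ge\mu^\alpha(\tau_1)\ge\mu^\alpha(\tau_2)\ge0$. This completes (iv).
3. Take one needle with $l_e=1$. Let $\eta=0$ up to $\tau_e-\Delta$, $\eta(\tau_e)=-|\varphi_e|$, and $\eta=-\varphi_e$ from $\tau_e+\Delta$ on, interpolating linearly. Then (2.6) holds. As $\Delta\downarrow0$, (2.10) becomes $Y(\tau_e)(\hat f_e,0)-\mu(\tau_e)\varphi_e\le0$, which is (v) at $\tau_e$. At the finitely many remaining times, (v) follows by taking one-sided limits along the extension $\hat u$.

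Thus $\omega\in\Omega$.

**Step 4: Separation.** Let $\mathcal A$ be the set of pairs $(s,p)$ for which $(P)_p$ has an admissible arc of cost at most $V(0)+s$. Put

$$\mathcal T=\{(s,p)\mid\operatorname{dist}(\varepsilon(s,p),\mathcal A)=o(\varepsilon)\text{ as }\varepsilon\downarrow0\}.$$

This set is closed, by the triangle inequality. We show that

$$y^0s+\pi(\omega)p\le0\ \text{ for all }\omega\in\Omega\quad\Longrightarrow\quad(s,p)\in\mathcal T.\tag{2.11}$$

By (2.2) and (2.9), a vector $\ell$ which is nonpositive on $K$ and has $y^0=0$, $\pi^*=0$ is zero. So the projection of $K$ to the $\rho$-space is a convex cone with trivial polar, that is, the whole space. Fix variations $\mathfrak v_j^\pm$ whose images have as $\rho$-parts plus and minus the $j$-th unit vector.

Under the hypothesis of (2.11), Step 3 and the separation theorem give $(s,p,0)\in\operatorname{cl}K$. For $\Delta>0$ choose a variation $\mathfrak v$, and then a small $c_0^*>0$, such that

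$$|\Lambda(c_0^*\mathfrak v_0+\mathfrak v)-(s,p,0)|<\Delta.$$

Let $\rho_j$ be the $\rho$-components of this image, so that $|\rho_j|<\Delta$. The combination

$$c_0^*\mathfrak v_0+\mathfrak v+\sum_j\big(\Delta\,\mathfrak v_j^++(\Delta+\rho_j)\,\mathfrak v_j^-\big)$$

has a positive coefficient vector $c^*$. Its image is $(s',p',0)$ with $(s',p')=(s,p)+O(\Delta)$.

Form $E$ for these variations. The derivative $\rho'(0)$ is onto and annihilates $c^*$. The implicit function theorem gives a curve $c(\varepsilon)=\varepsilon c^*+o(\varepsilon)$ on which $\rho=0$. By the claim, $(s',p')\in\mathcal T$. Letting $\Delta\downarrow0$ proves (2.11).

**Step 5: Conclusion.** In case A) choose $\tilde s$ with $s_1(p)<\tilde s<s$. Since $\Omega_1+\Omega_0\subseteq\Omega_1$, the finiteness of $s_1(p)$ forces $s_0(p)=0$. In case B) choose any $\tilde s<s$. In both cases (2.11) applies to $(\tilde s,p)$. So $\mathcal A$ contains points $(\varepsilon\tilde s+o(\varepsilon),\ \varepsilon p+o(\varepsilon))$ for all small $\varepsilon>0$, and (2.3) follows.

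Lastly, suppose $\omega_i\in\Omega_1$ and $\pi(\omega_i)p\to\infty$. By Lemma 1.2 b), the vectors $\omega_i/|\omega_i|$ accumulate at a nonzero $\omega\in\Omega_0$ with $\pi(\omega)p\ge0$. If $s_0=0$ near $p$, the linear form $\pi(\omega)$ has a local maximum at $p$ and so vanishes. This contradicts (2.2). ∎

**Remark 2.2:** The estimates also hold when $s_0,s_1$ and the two cases are defined by the possibly larger multiplier sets of [6]. Indeed, those sets contain ours, and the normal one is stable under addition of our $\Omega_0$. So the hypothesis of (2.11) follows as in Step 5. The finiteness argument applies to any closed finite-dimensional cone of multipliers satisfying (2.2).

## 3. General perturbations

We now drop (2.2). For $q=(q_1,q_2,q_3)\in\mathbf R^A\times\mathbf R^G\times\mathbf R^n$, let $(P)_{p,q}$ be problem $(P)_p$ with the shifted constraints

$$\psi\preceq q_1,\qquad I\preceq q_2,\qquad x(T^1)=X_1+q_3.$$

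The dynamics, mixed constraints, initial condition and end times are unchanged. Let $V(p,q)$ be its optimal value.

**Theorem 3.1:** *Let $\bar a$ be an optimal arc of $(P)_0$ satisfying (1.2). Suppose that either $\Omega_1\ne\emptyset$ and $s>s_1(p)$, or $\Omega_1=\emptyset$, $s_0(p)=0$ and $s\in\mathbf R$. Then there are functions $r(\varepsilon),q(\varepsilon)=o(\varepsilon)$ such that, for every sufficiently small $\varepsilon>0$, problem $(P)_{\varepsilon p+r(\varepsilon),\,q(\varepsilon)}$ has an admissible arc and*

$$V(\varepsilon p+r(\varepsilon),q(\varepsilon))\le V(0)+\varepsilon s.$$

**Remark 3.2:** The shift $q(\varepsilon)$ is what is lost in [6]. There $p$ is adjoined as a state, and the result on standard perturbations [6, Theorem 2.1] is applied. The remainder supplied by that result affects all terminal and isoperimetric constraints, and not only the new ones. The initial values of the state constraints cause a further difficulty, shown in Example 4.2.

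Proof of Theorem 3.1: Regard $(p,q)$ as the parameter. The multipliers are unchanged, and the sensitivity vector becomes

$$(\pi(\omega),\,-\kappa,\,-\lambda,\,y(t_1)).$$

By Lemma 1.2 b) this perturbation is nondegenerate. Apply Theorem 2.1 in the direction $(p,0)$. ∎

For standard perturbations with a fixed initial point, no correction is needed.

**Corollary 3.3:** *Assume (1.2), and let $p=(p_1,p_2)$ enter only through $I\preceq p_1$ and $x(T^1)=X_1(b)+p_2$. Suppose that for each $\alpha$ either $\bar\psi^\alpha(t_0)<0$ or $\psi^\alpha(T^0(b),X_0(b))\equiv0$. Then all conclusions of Theorem 2.1 hold without assuming (2.2).*

Proof: Call $\alpha$ *pinned* in the second case. For pinned $\alpha$, the number $\kappa^\alpha$ does not enter $\Gamma$. Replacing it by $\mu^\alpha(t_0)$ maps $\Omega$ onto the closed subcone $\Omega'=\{\omega\in\Omega\mid\kappa=\mu(t_0)\}$ and preserves $y^0$ and $\pi=(-\lambda,y(t_1))$. By Lemma 1.2 a), condition (2.2) holds in $\Omega'$.

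In Step 2 admit only variations with $\eta^\alpha(t_0)=0$ for pinned $\alpha$. The corresponding components of $\rho$ vanish identically, and we delete them. In Step 3 put $\kappa^\alpha=\mu^\alpha(t_0)$ for these indices. The excluded variations served only to prove $\mu^\alpha\le\kappa^\alpha$, which now follows from monotonicity. Steps 4 and 5 then apply with $\Omega'$. ∎

## 4. Three examples

In each example the interval is $[0,1]$, the control set is the whole space, the zero arc is optimal for $p=0$, and (1.2) holds. The sets $\Omega_0,\Omega_1$ agree with those of [6].

**Example 4.1:** Minimize $b$ subject to $\dot x=u$, $x(0)=0$, $x(1)=b$ and one of the following sets of isoperimetric constraints. In both cases $y=0$ and $\pi=0$ for every multiplier.

a) Impose $-b\le0$ and $b^2-p^2=0$. The multipliers have $\lambda^1=-y^0$, with $\lambda^2$ arbitrary. Thus $\Omega_1\ne\emptyset$ and $s_0=s_1=0$. But $V(p)=V_+(0;p)=|p|$.

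b) Impose $b^2-p^2\le0$. Transversality gives $y^0=0$, so $\Omega_1=\emptyset$ and $s_0=0$. But $V(p)=V_+(0;p)=-|p|$ is finite.

So both parts of [6, Theorem 3.1] fail, although every perturbed problem has an optimal solution.

**Example 4.2:** Take cost zero, $\dot x=u$, the state constraint $x\le0$, and

$$x(0)=b_1^2,\qquad b_1=p_1,\qquad x(1)=b_2+p_2.$$

The multipliers have $y=\mu=\lambda=0$, with $y^0\le0$ and $\kappa\ge0$ free. Hence $s_1=0$, whereas $V(p)=+\infty$ for $p_1\ne0$. So neither the shift $q_1$ in Theorem 3.1 nor the hypothesis at $t_0$ in Corollary 3.3 can simply be omitted.

**Example 4.3:** Minimize $\int u_1^2\,dt$ subject to $\dot x=0$, $x(0)=0$, $x(1)=b$ and

$$p+\int2u_1u_2\,dt=0,\qquad\int u_2^2\,dt\le0.$$

Here $y=0$, the maximum condition says $(\lambda^1)^2\le-y^0\lambda^2$, and $\pi=\lambda^1$. Thus $s_0\equiv0$, while $s_1(p)=+\infty$ for $p\ne0$. The finiteness assertion of Theorem 2.1 therefore also fails without (2.2).
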